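# On the Generalization Limits of Adam and Sign Gradient Descent for Every Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and its surrogate, Sign Gradient Descent (SignGD), provably generalize poorly on noisy data for several shallow models, and are thought to need cleaner data than gradient descent (GD). Existing proofs follow the trajectory of one model. They leave open whether a deeper network or better tuning removes the problem. We give lower bounds that neither can remove. For high-dimensional tokens with weak signal and Gaussian noise, they apply to every network that begins with a linear embedding of moderate width, trained by any coordinate-wise scale-invariant optimizer. On sparse tokens the bound holds for every loss, batch size, schedule, decoupled weight decay and training time, and a two-layer transformer trained by SignGD attains it. On dense tokens it holds under a limit on the length of training, and is tight up to a factor $\pi$ in the sample size. We also find the exact counterpart for GD. Adam pays for the sum of the noise variances, whereas GD pays for the sum of their squares, so faint noise that GD ignores can cost Adam polynomially many samples. Finally, we exhibit a task in dimension $d$ that GD learns from $O(1)$ samples and on which Adam needs $\Omega(d)$, whatever follows the embedding.

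## 1 Introduction

Transformers are almost always trained with Adam (Kingma & Ba, 2015), so it matters what this choice costs in data. Li et al. (2025) analyzed a two-layer transformer trained by SignGD on data with sparse noise. They proved that the training loss falls quickly while the logistic test loss stays of constant order. From experiments they drew a broader conclusion: the failure belongs to the algorithm, and both SignGD and Adam need data of higher quality than GD does.

An analysis of training dynamics cannot establish that conclusion, because it concerns one architecture and one training recipe. The difference is real. Zou et al. (2023) proved that full-batch Adam fails on a two-layer convolutional network, and Tang et al. (2025) then showed that small batches repair this failure. To attribute a failure to the optimizer, one must rule out all such repairs.

For GD there is a classical way to do so, based on rotation invariance (Ng, 2004). Adam does not have this symmetry. We use one that Adam has and GD lacks: its update is unchanged when the gradient history of a single weight is multiplied by a positive number. As a result, the first layer cannot respond to the scale of an input coordinate. We compute how much information about the label this destroys.

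**Our contributions.**

- We prove lower bounds on the 0-1 test error that are uniform over everything after the embedding. They cover Adam, AdamW, RMSProp and AdaGrad without a stability constant, as well as Lion and SignGD.
- We show that the two-layer transformer of Li et al. (2025) attains these bounds, exactly on sparse data and up to a constant on dense data. With the matching result for GD, this determines when Adam needs more data than GD and when it needs less (Table 1).
- We prove a separation of $\Omega(d)$ against $O(1)$ samples, with no restriction on training time or numerical precision.

**Table 1.** Test error with $n$ examples of $L$ tokens, up to $o(1)$. The quality indices $Q_A$ and $Q_G$ are defined in (2).

| Optimizer | Tokens | No network beats | Two-layer transformer reaches |
|---|---|---|---|
| Adam-type | sparse | $\Phi(-L\sqrt{2nQ_A/\pi})$ | the same |
| Adam-type, limited training | any density | $\Phi(-L\sqrt{nQ_A})$ | $\Phi(-L\sqrt{nQ_A/\pi})$ |
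| GD-type | any density | $\Phi(-L\sqrt{nQ_G})$ | the same |

**Technical novelties.** First, our lower bounds never track a trajectory. They control all embeddings that the optimizer could produce from arbitrary backpropagated vectors. Second, Li et al. (2025) exploit the fact that SignGD moves along the sign pattern of each sparse noise vector. We turn this fact into a representer theorem for all scale-invariant optimizers and all architectures. Third, on dense data no such representation exists. There we show that one function must set the weights of both loud and faint coordinates, and we bound the signal-to-noise ratio of every such function.

Related work is discussed in Appendix A.

## 2 Preliminaries

**Notations.** We write $\odot$ for the entrywise product, $W_{\cdot j}$ for column $j$ of $W$, $e_j$ for a standard basis vector, and $\Phi$ for the standard normal distribution function. We set $\operatorname{sgn}(0)=0$. Limits are taken as $d\to\infty$ with the context length $L$ fixed, and the other parameters may depend on $d$. A term $o_P(1)$ tends to zero in probability.

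**Data model.**

**Definition 2.1.** Fix a signal envelope $\mu\in[0,\infty)^d$, noise levels $\sigma\in(0,1]^d$ normalized by $\max_j\sigma_j=1$, and a density $p\in(0,1]$. A *task* is any joint law of a uniform label $y\in\{\pm1\}$ and clean tokens $s^{(1)},\dots,s^{(L)}\in\mathbb R^d$ with $|s^{(l)}_j|\le\mu_j$. The observed input is $X=[x^{(1)},\dots,x^{(L)}]$, where
$$x^{(l)}=b^{(l)}\odot\big(s^{(l)}+\sigma\odot g^{(l)}\big).$$
The entries of $b^{(l)}$ are Bernoulli$(p)$ and those of $g^{(l)}$ are standard normal. They are independent of each other, of $y$, and of the clean tokens. The *mixture task* is the task with $s^{(l)}=y\mu$ for all $l$.

The training set has $n$ independent examples. We list its $N=nL$ tokens as $x_1,\dots,x_N$, with clean parts $s_k$ and labels $y_k$.

**Remarks on data assumptions.** For small $p$, the masked Gaussian is a version of the sparse noise of Zou et al. (2023) and Li et al. (2025). We also allow dense noise, unequal noise levels, and any relation between the label and the clean tokens. Unlike those works, we put signal and noise in the same token.

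**Networks.** A *network* is any predictor $F(WX)$, where $W\in\mathbb R^{m\times d}$ is the embedding and $F$ is measurable. The map $F$ may contain positional encodings, normalization, and any number of attention heads and layers. The entries of $W^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$, with $\sigma_0\ge0$ arbitrary. The best test error available from an embedding is
$$\operatorname{err}^*(W)=\inf_F\ \mathbb P\big(F(WX)\ne y\big).$$

**Two-layer transformers.** Our upper bounds use the model of Li et al. (2025),
$$f(X)=\sum_{a=1}^L\Pi_a\langle v,x^{(a)}\rangle,\qquad \Pi_a=\sum_{l=1}^L\operatorname{softmax}\big(X^\top W_K^\top W_Qx^{(l)}\big)_a .$$
Here $W_Q,W_K\in\mathbb R^{m_k\times d}$ and $W_{V,\pm1}\in\mathbb R^{m_v\times d}$. The vector $v$ is the mean row of $W_{V,1}$ minus the mean row of $W_{V,-1}$. All four matrices are trained on the average logistic loss. Stacking them gives an embedding of width $m=2m_k+2m_v$.

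**Training algorithms.** For any objective in which $W$ enters only through the vectors $Wx_k$, the gradient at step $t$ has the form
$$G^{(t)}=\sum_{k=1}^N\delta_k^{(t)}x_k^\top,\qquad \delta_k^{(t)}\in\mathbb R^m.$$
The later layers, the loss, the choice of batch and global gradient clipping affect only the backpropagated vectors $\delta_k^{(t)}$.

**Definition 2.2.** An optimizer is *scale-invariant* if
$$W^{(t+1)}_{rj}=(1-\lambda_t)W^{(t)}_{rj}-\eta_t\,U_t\big(G^{(0)}_{rj},\dots,G^{(t)}_{rj}\big)\tag{1}$$
for measurable functions satisfying $U_t(az)=\operatorname{sgn}(a)U_t(z)$ for all real $a$. The sequence $(\delta_1^{(t)},\dots,\delta_N^{(t)},\eta_t,\lambda_t)_{t<T}$ is the *transcript* of the run.

An optimizer is a *span method* if the rows of $W^{(T)}$ lie in the span of $x_1,\dots,x_N$ and the rows of $W^{(0)}$.

SignGD and Lion are scale-invariant. So are Adam, AdamW, RMSProp and AdaGrad with zero initial state, zero stability constant and the convention $0/0=0$, for all momentum parameters. GD, SGD and Muon are span methods, with or without momentum and weight decay.

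## 3 Main Results

Put $S_2=\sum_j\sigma_j^2$ and $S_4=\sum_j\sigma_j^4$. We measure data quality by two indices,
$$Q_A=\frac{p^2\big(\sum_j\mu_j^2/\sigma_j\big)^2}{S_2},\qquad Q_G=\frac{p^2\big(\sum_j\mu_j^2\big)^2}{S_4}.\tag{2}$$
We also set $\theta_j=\mu_j/\sigma_j$, $\rho=\max_j\mu_j/\sigma_j^2$ and $R=p^2S_4$. Note that $\theta_j\le\rho$ and $R\le pS_2\le p\|\sigma\|_1$.

**Condition 3.1.**

1. **[Weak coordinates]** $\rho^2(m+N)=o(1)$.
2. **[High dimension]** $(m+N)^2=o(R)$.

We call the data *sparse* if, in addition, $Np=o(1)$ and $N^2p^3\|\theta\|_2^2=o(1)$.

**Remarks on Condition 3.1.** Each coordinate carries little signal, but the total signal can be large. In all our examples the Bayes error of the mixture task tends to zero. Some limit on $m$ is necessary, since an untrained Gaussian embedding with $m\ge d$ is injective. Sparsity means that coordinates shared by two training tokens carry negligible information about a test token.

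### 3.1 Lower Bounds: No Architecture Compensates for the Optimizer

**Theorem 3.2.** Under Condition 3.1, for any task, the following hold with probability $1-o(1)$ over the training set and $W^{(0)}$.

1. **[Scale-invariant optimizers, sparse data]** If the data are sparse, then simultaneously for all scale-invariant optimizers and all transcripts of all lengths,
$$\operatorname{err}^*(W^{(T)})\ge\Phi\big(-L\sqrt{2nQ_A/\pi}\big)-o(1).$$
2. **[Scale-invariant optimizers, any density]** Fix in advance a scale-invariant optimizer and a set of at most $e^B$ transcripts, where $\rho^2(B+m\log d)=o(1)$. Simultaneously for all transcripts in this set,
$$\operatorname{err}^*(W^{(T)})\ge\Phi\big(-L\sqrt{nQ_A}\big)-o(1).$$
3. **[Span methods, any density]** Simultaneously for all span methods and all $T$,
$$\operatorname{err}^*(W^{(T)})\ge\Phi\big(-L\sqrt{nQ_G}\big)-o(1).$$

Because the bounds are simultaneous, the transcript may depend on the data in any way. It may even be chosen with knowledge of the distribution. In particular, the bounds survive hyperparameter search and early stopping. Because they concern $\operatorname{err}^*$, they also survive retraining all later layers on unlimited fresh data.

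In part 2, suppose that training lasts at most $T$ steps and that each number in the transcript is stored with a fixed number of bits. Then the set of all possible transcripts has $B=O(TNm)$. Appendix D shows that some limit on $T$ is needed.

### 3.2 Upper Bounds: Two-Layer Transformers Are Already Optimal

**Theorem 3.3.** Under Condition 3.1, train the two-layer transformer on the mixture task with full batches.

1. **[SignGD, sparse data]** Suppose the data are sparse, and fix $\epsilon\in(0,1)$. Run $T$ steps of size $\eta$, with $\eta T=\log(1/\epsilon)/(p\|\sigma\|_1)$ and $\sigma_0=o(\eta T\sqrt{Np})$. With probability $1-o(1)$ the training loss is at most $\epsilon$. The expected test error is $\Phi(-L\sqrt{2nQ_A/\pi})+o(1)$.
2. **[SignGD, any density]** For $\sigma_0=\eta^2$ and $\eta$ small enough, one step gives expected test error at most $\Phi(-L\sqrt{nQ_A/\pi})+o(1)$.
3. **[GD, any density]** For any $\eta>0$ and $\sigma_0$ small enough, one step gives expected test error $\Phi(-L\sqrt{nQ_G})+o(1)$.

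Within the range of these theorems, the best sample complexity over all architectures is therefore of order $1/Q_A$ for scale-invariant optimizers and $1/Q_G$ for span methods.

### 3.3 Data Quality: When Adam Needs More Than GD

Table 2 lists three distributions. Each has a group of *loud* coordinates with $\sigma_j=1$, and all its other coordinates are *faint*.

**Table 2.** Three examples. The last two columns hold up to a factor $1+o(1)$.

| | $p$ | Number loud | Loud $\mu_j$ | Faint $\sigma_j$ | Faint $\mu_j$ | $Q_A$ | $Q_G$ |
|---|---|---|---|---|---|---|---|
| (a) | $d^{-3/10}$ | $\lfloor d^{4/5}\rfloor$ | $d^{-1/20}$ | $d^{-1/20}$ | $0$ | $d^{-1/10}$ | $1/2$ |
| (b) | $1$ | $\lfloor d^{2/3}\rfloor$ | $d^{-1/6}$ | $d^{-1/12}$ | $0$ | $d^{-1/6}$ | $1/2$ |
| (c) | $1$ | $\lfloor d^{3/4}\rfloor$ | $0$ | $d^{-1/8}$ | $d^{-3/8}$ | $1/2$ | $d^{-1/4}$ |

**Corollary 3.4.** Consider the mixture task, and let $n\to\infty$ at any rate within the ranges below.

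- In (a), let $m+n=o(d^{1/10})$. Every network trained by a scale-invariant optimizer has test error at least $1/2-o(1)$. GD on the two-layer transformer reaches error $o(1)$.
- In (b), the same holds when $n=o(d^{1/6})$ and $B+m\log d=o(d^{1/3})$.
- In (c), let $m+n=o(d^{1/4})$. Every network trained by a span method has test error at least $1/2-o(1)$. SignGD on the two-layer transformer reaches error $o(1)$.

**Adam is sensitive to faint noise.** In (a) and (b), the faint coordinates are pure noise. Deleting them only doubles $Q_G$, but it raises $Q_A$ to about $1$. Cleaning the data thus changes little for GD and takes SignGD from chance to vanishing error. No change of architecture can substitute for this cleaning. This proves a form of the conclusion of Li et al. (2025) about data quality.

**The comparison reverses when the signal is faint.** In (c), the useful coordinates have small scale, and ignoring scale is an advantage. Adam therefore does not always need better data than GD. The ratio $Q_G/Q_A$ decides which of the two needs more.

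**The gap can be linear in the dimension.** Outside the Gaussian model there is a stronger separation. Fix $\epsilon\in(0,1/4)$ and any width $m$. Let $d=2d'+1$, and split the first $2d'$ coordinates into sets $I_1,I_2$ of size $d'$. Define the prototype
$$u=2\cdot\mathbf 1_{I_1}+\mathbf 1_{I_2}+\epsilon^{-1}\sqrt{Lm}\;e_d .$$
Given a uniform label $y$, draw the $L$ tokens independently. With probability $\epsilon/L$ a token equals $yu$. Otherwise it is a *pair* $y(e_i-e_j)$, with $i\in I_1$ and $j\in I_2$ uniform and independent.

**Theorem 3.5.** The following hold for this distribution.

1. **[Scale-invariant optimizers]** Let the transcript and $F$ be arbitrary functions of the training set, the training embeddings $W^{(t)}x_k$ computed so far, and independent randomness. If $n+1\le\epsilon d'/(2L^2)$, the expected test error is at least $1/2-2\epsilon$.
2. **[GD]** Train the two-layer transformer by GD with any fixed positive step sizes. As $\sigma_0\to0$, with probability at least $1-e^{-\epsilon n}-o(1)$ its test error is zero at every step $t\ge1$.

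This task is linearly separable, so any consistent linear classifier learns it from $O(d)$ samples. Scale-invariant optimizers cannot improve on that order, while GD needs a constant number of samples.

## 4 Proof Sketch

This section states the lemmas behind Theorem 3.2. Complete proofs of all results are in Appendix C.

Throughout, we condition on the clean training tokens, and we fix a clean test token $s$ with $|s_j|\le\mu_j$. Its random mask is $\beta$. We write $W^{(0)}_{\cdot j}=\sigma_0\omega_j$ with $\omega_j\sim\mathcal N(0,I_m)$. All estimates are uniform over the clean tokens.

### 4.1 Step I. The Row Space of the Embedding Controls the Test Error

Define the signal-to-noise ratio of an embedding by
$$\Delta(W)=\sup\Big\{\sum_j\beta_js_jw_j:\ w\in\operatorname{rowspan}(W),\ \sum_j\beta_j\sigma_j^2w_j^2\le1\Big\}.$$

**Lemma 4.1.** Let $\mathcal W$ be a family of matrices determined by the training set and the initialization, and let $D\ge0$ be deterministic. Suppose that $\sup_{W\in\mathcal W}\Delta(W)\le(1+o(1))D+o(1)$ with probability $1-o(1)$, uniformly over the clean tokens. Then with probability $1-o(1)$, every $W\in\mathcal W$ has $\operatorname{err}^*(W)\ge\Phi(-\sqrt L\,D)-o(1)$.

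### 4.2 Step II. The Optimizer Cannot See the Scale of a Coordinate

Let $\gamma_j=(x_{1j},\dots,x_{Nj})/\sigma_j$ be the standardized training data at coordinate $j$.

**Lemma 4.2.** For each scale-invariant optimizer and each transcript, there are a scalar $c$ and a map $\varphi:\mathbb R^N\to\mathbb R^m$ with $\varphi(a\gamma)=\operatorname{sgn}(a)\varphi(\gamma)$ for all real $a$, such that
$$W^{(T)}_{\cdot j}=c\,W^{(0)}_{\cdot j}+\varphi(\gamma_j)\qquad\text{for all }j.$$

The same $\varphi$ serves every coordinate, and the law of $\gamma_j$ is almost the same for all $j$. Faint coordinates therefore receive weights as large as those of loud coordinates.

### 4.3 Step III. On Sparse Data, All Trajectories Lie in One Subspace

Let $\mathcal C$ be the set of coordinates that are nonzero in at least two training tokens. Let $z_k$ equal $\operatorname{sgn}(x_k)$ outside $\mathcal C$ and zero on $\mathcal C$. For $j\notin\mathcal C$, the vector $\gamma_j$ has at most one nonzero entry, so Lemma 4.2 gives
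$$W^{(T)}_{\cdot j}=c\,W^{(0)}_{\cdot j}+\sum_{k=1}^N\varphi(e_k)\,z_{kj}.\tag{3}$$
This is the representer theorem: outside $\mathcal C$, a scale-invariant optimizer is a span method for the signs of the tokens. We can therefore treat both classes together.

- **Case A** (sparse data). Put $q=p(1-p)^{N-1}$, $\tilde x_k=z_k/\sqrt{qpS_2}$ and $D^2=2NQ_A/\pi$.
- **Case G** (any density). Put $\tilde x_k=x_k/\sqrt{p^2S_4}$ and $D^2=NQ_G$.

In both cases define
$$a_j=\beta_j\big(\omega_j/\sqrt{pS_2},\ \tilde x_{1j},\dots,\tilde x_{Nj}\big)\in\mathbb R^{m+N},$$
except that in Case A we set $a_j=0$ for $j\in\mathcal C$. Let $H=\sum_j\sigma_j^2a_ja_j^\top$ and $h=\sum_js_ja_j$.

**Lemma 4.3.** Under Condition 3.1, in both cases,
$$\|H-I\|=o_P(1),\qquad\|h-\mathbb Eh\|=o_P(1),\qquad\|\mathbb Eh\|\le D.$$
For the mixture task and $s=\mu$, we have $\mathbb Eh=(1-o(1))D\,\bar y$, where $\bar y=(0,y_1,\dots,y_N)/\sqrt N$.

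### 4.4 Step IV. On Dense Data, No Single Rule Beats $Q_A$

Let $\zeta_j=(\beta_j,\omega_j,\gamma_j)$. These triples are independent. Write $\mathbb E_j$ for expectation under the law of $\zeta_j$, and $\mathbb E_0$ for the law it would have if all clean tokens were zero. A *rule* is a function $\psi(\beta,\omega,\gamma)=\beta\,\psi_1(\omega,\gamma)$ with $\psi_1(-\omega,-\gamma)=-\psi_1(\omega,\gamma)$. By Lemma 4.2, every masked vector in the row space of $W^{(T)}$ is $(\psi(\zeta_j))_{j\le d}$ for some rule $\psi$.

**Lemma 4.4.** Let $\psi$ be a bounded rule and $\nu^2=\mathbb E_0\psi^2$. Then
$$\mathbb E_j\psi^2\ge e^{-N\rho^2/2}\nu^2,\qquad|\mathbb E_j\psi|\le e^{N\rho^2/2}\,p\sqrt N\,\theta_j\,\nu .$$

Every coordinate thus contributes its full share of noise, while its mean weight is at most of order $\theta_j$. The next lemma gives a high-probability version. It needs no assumption on the size or smoothness of $\psi$.

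**Lemma 4.5.** Assume Condition 3.1. Let $K\ge1$ satisfy $\rho^2K=o(1)$, let $I\subseteq\{1,\dots,d\}$ omit at most $m$ coordinates, and fix a rule $\psi$. With probability at least $1-2e^{-2K}$,
$$\sum_{j\in I}\sigma_j^2\psi(\zeta_j)^2\le1\quad\Longrightarrow\quad\sum_{j\in I}s_j\psi(\zeta_j)\le(1+o(1))\sqrt{NQ_A}+o(1).$$
The $o(1)$ terms do not depend on $\psi$ or $I$.

It remains to take a union bound over transcripts and over directions in the row space. The embedding can be arbitrarily ill-conditioned, so we describe a direction by its values on a maximum-volume set of columns. This adds only $O(m\log d)$ to the exponent.

## 5 Conclusion and Limitations

We determined the best generalization available to Adam-type and GD-type optimizers over all networks with a linear embedding of moderate width, in a high-dimensional model of signal and noise. The information is lost in the embedding, so depth and attention cannot recover it. Adam needs more data than GD when noise is faint and widespread, and less when the signal is faint.

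**Limitations.** The Gaussian results assume independent noise coordinates and a weak signal in each coordinate. They do not cover a strong signal on one coordinate, as in the exact data model of Li et al. (2025). The dense bound limits the number of transcripts and leaves a factor $\pi$ open. The distribution in Theorem 3.5 depends on $m$ through one entry. Adam with a large stability constant, Adam with an $\ell_2$ penalty inside the gradient, and tied input and output embeddings are outside our framework.

## References

- E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Y. Cao, Q. Gu and M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. NeurIPS, 2021.
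- E. Gronich and G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026a.
- E. Gronich and G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026b.
- J. Kim, D. Song and C. Yun. Scaling laws of SignSGD in linear regression: when does it outperform SGD? arXiv:2603.02069, 2026.
- D. Kingma and J. Ba. Adam: a method for stochastic optimization. ICLR, 2015.
- B. Li, W. Huang, A. Han, Z. Zhou, T. Suzuki, J. Zhu and J. Chen. On the optimization and generalization of two-layer transformers with sign gradient descent. ICLR, 2025. arXiv:2410.04870.
- Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.
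- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.
- X. Tang, H. Zhang, Y. Cao and D. Zou. Understanding the generalization of stochastic gradient Adam in learning neural networks. arXiv:2510.11354, 2025.
- N. Wadia, D. Duckworth, S. Schoenholz, E. Dyer and J. Sohl-Dickstein. Whitening and second order optimization both make information in the dataset unusable during training, and can reduce or prevent generalization. ICML, 2021.
- M. Warmuth and S. V. N. Vishwanathan. Leaving the span. COLT, 2005.
- A. Wilson, R. Roelofs, M. Stern, N. Srebro and B. Recht. The marginal value of adaptive gradient methods in machine learning. NeurIPS, 2017.
- C. Zhang, D. Zou and Y. Cao. The implicit bias of Adam on separable data. NeurIPS, 2024.
- Z. Zhuang, M. Liu, A. Cutkosky and F. Orabona. Understanding AdamW through proximal methods and scale-freeness. TMLR, 2022.
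- D. Zou, Y. Cao, Y. Li and Q. Gu. Understanding the generalization of Adam in learning neural networks with proper regularization. ICLR, 2023.

# Appendix

## A Detailed Related Work

**Generalization of Adam.** Wilson et al. (2017) constructed a linear problem on which adaptive methods converge to a sign vector and fail. This is the earliest form of our mechanism that we know. Zou et al. (2023) and Tang et al. (2025) treat two-layer convolutional networks, Li et al. (2025) treat two-layer transformers, and Kim et al. (2026) derive scaling laws for SignSGD in linear regression. Zhang et al. (2024) and Gronich & Vardi (2026a,b) characterize the limiting directions of Adam for linear and homogeneous models. The invariance in Definition 2.2 was noted by Kingma & Ba (2015), and Zhuang et al. (2022) study its benefits for optimization.

**Lower bounds for all architectures.** Span and symmetry arguments limit GD (Ng, 2004; Warmuth & Vishwanathan, 2005; Li et al., 2021; Abbe & Boix-Adserà, 2022). Some extend to Adam through permutation or sign symmetry. GD shares those symmetries, so they cannot show that Adam is worse than GD. Wadia et al. (2021) are closest in spirit. They show that whitening makes information unavailable to any model with a fully connected first layer, and they relate whitening to Newton's method.

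**Comparison with our results.** Part 3 of Theorem 3.2 is a span argument in this tradition, and the index $Q_G$ with $p=1$ is familiar from linear classification (Cao et al., 2021). The main new results are parts 1 and 2 of Theorem 3.2 and Theorem 3.5. To our knowledge, they give the first separations against Adam that hold for every architecture after the embedding. The maximum-volume basis in Appendix C.2 is the barycentric spanner of Awerbuch & Kleinberg (2008).

## B Preliminary Lemmas

We use two standard facts.

**Lemma B.1** (Maurer, 2003; Boucheron et al., 2013). Let $Y_j$ be independent and $t>0$.

1. If $Y_j\ge0$, then with probability at least $1-e^{-t}$, $\sum Y_j\ge\sum\mathbb EY_j-\sqrt{2t\sum\mathbb EY_j^2}$.
2. If $|Y_j-\mathbb EY_j|\le b$, then with probability at least $1-e^{-t}$, $\sum(Y_j-\mathbb EY_j)\le\sqrt{2t\sum\operatorname{Var}Y_j}+2bt/3$.

**Lemma B.2.** Let two Gaussian laws have the same covariance and means at Mahalanobis distance at most $2r$. Every test between them has average error at least $\Phi(-r)$.

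Lemma B.2 follows by evaluating the likelihood ratio test.

## C Proofs

### C.1 Proofs of the lemmas in Section 4

**Proof of Lemma 4.1.** Let $D'=(1+o(1))D+o(1)$ be the assumed bound and $\varepsilon=o(1)$ its failure probability. Given $s$ and $\beta$, an embedded test token is Gaussian with mean $W(\beta\odot s)$ and covariance $W\operatorname{diag}(\beta_j\sigma_j^2)W^\top$. The mean lies in the range of the covariance, and its Mahalanobis norm is $\Delta(W)$.

Draw one clean sequence from each class, and give the two sequences the same $L$ masks. With probability at least $1-2L\varepsilon$, all $2L$ clean tokens satisfy $\sup_{W\in\mathcal W}\Delta(W)\le D'$. By Markov's inequality, outside a set of training sets and initializations of probability $\sqrt{2L\varepsilon}$, this event has conditional probability at least $1-\sqrt{2L\varepsilon}$.

On the event, for every $W\in\mathcal W$, the two embedded sequences are Gaussian with equal covariance and Mahalanobis distance at most $2\sqrt LD'$. Lemma B.2 gives
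$$\operatorname{err}^*(W)\ge\Phi(-\sqrt LD')-\sqrt{2L\varepsilon}.$$
Finally, $\Phi(-\sqrt LD')=\Phi(-\sqrt LD)+o(1)$ uniformly in $D\ge0$. ∎

**Proof of Lemma 4.2.** We have $G^{(t)}_{rj}=\sigma_j\sum_k\delta^{(t)}_{kr}\gamma_{jk}$. The positive factor $\sigma_j$ does not affect $U_t$. For a fixed transcript, the value of $U_t$ in (1) is therefore a function of $\gamma_j$ that does not otherwise depend on $j$. Multiplying $\gamma_j$ by $a$ multiplies this value by $\operatorname{sgn}(a)$. Unrolling (1) gives the claim, with $c=\prod_{t<T}(1-\lambda_t)$. ∎

**Proof of Lemma 4.3.** The vectors $a_j$ are independent. In Case A, $q=(1-o(1))p$ and $\mathbb P(j\in\mathcal C)\le(Np)^2=o(1)$.

*Mean of $H$.* The off-diagonal blocks vanish, because $\omega_j$ is centered and independent of the data. The first block is $(1-o(1))I_m$. In Case A the second block is exactly $I_N$, since $z_{kj}z_{k'j}=0$ for $k\ne k'$ and $\mathbb Ez_{kj}^2=q$. In Case G,
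$$\big|\mathbb E[x_{kj}x_{k'j}]-p\sigma_j^2\mathbf 1\{k=k'\}\big|\le p\mu_j^2\le p\rho^2\sigma_j^2 .$$
The second block then differs from $I_N$ by at most $\rho^2$ in each entry, and hence by at most $N\rho^2=o(1)$ in operator norm.

*Fluctuation of $H$.* By independence, $\mathbb E\|H-\mathbb EH\|_F^2\le\sum_j\sigma_j^4\,\mathbb E\|a_j\|^4$. Up to absolute constants, the first block, the second block in Case A, and the second block in Case G contribute at most
$$\frac{m^2S_4}{pS_2^2},\qquad\frac{NS_4}{qpS_2^2},\qquad\frac{N^2\sum_j\sigma_j^8}{p^2S_4^2},$$
respectively. The last bound uses $\mathbb Ex_{kj}^4=O(p\sigma_j^4)$. Since $\sigma_j\le1$, each term is $O((m+N)^2/R)=o(1)$.

*Fluctuation of $h$.* We have
$$\mathbb E\|h-\mathbb Eh\|^2\le\sum_j\mu_j^2\,\mathbb E\|a_j\|^2\le\rho^2\operatorname{tr}\mathbb EH=O(\rho^2(m+N))=o(1).$$

*Mean of $h$.* The first $m$ entries vanish. In Cases A and G, the entry for token $k$ is
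$$\sqrt{\frac{qp}{S_2}}\sum_js_j\big(2\Phi(s_{kj}/\sigma_j)-1\big)\qquad\text{and}\qquad\frac p{\sqrt{S_4}}\sum_js_js_{kj},$$
respectively. Since $|2\Phi(t)-1|\le\sqrt{2/\pi}\,|t|$ and $q\le p$, its absolute value is at most $D/\sqrt N$. For the mixture task, substitute $s_{kj}=y_k\mu_j$ and $s_j=\mu_j$, and use $2\Phi(t)-1=\sqrt{2/\pi}\,t\,(1+O(t^2))$ with $|t|\le\rho$. ∎

**Proof of Lemma 4.4.** Put $\vartheta=(s_{kj}/\sigma_j)_{k\le N}$. Under $\mathbb E_j$ we have $\gamma=b\odot(\vartheta+g)$, and under $\mathbb E_0$ we have $\gamma=b\odot g$. In both cases $b$ is almost surely the support indicator of $\gamma$. Let $\kappa_b=\|b\odot\vartheta\|^2$, so that $\kappa_b\le N\rho^2$ and $\mathbb E\kappa_b\le Np\theta_j^2$. The likelihood ratio is $\exp(\langle\vartheta,\gamma\rangle-\kappa_b/2)$.

The map $(\omega,\gamma)\mapsto(-\omega,-\gamma)$ preserves the null law and $\kappa_b$, and it negates $\psi$. Therefore
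$$\mathbb E_j\psi^2=\mathbb E_0\big[\psi^2e^{-\kappa_b/2}\cosh\langle\vartheta,\gamma\rangle\big],\qquad\mathbb E_j\psi=\mathbb E_0\big[\psi\,\beta e^{-\kappa_b/2}\sinh\langle\vartheta,\gamma\rangle\big].$$
The first claim follows from $\cosh\ge1$.

Under the null law and given $b$, we have $\langle\vartheta,\gamma\rangle\sim\mathcal N(0,\kappa_b)$. Hence
$$\mathbb E_0\big[e^{-\kappa_b}\sinh^2\langle\vartheta,\gamma\rangle\mid b\big]=\sinh\kappa_b\le\kappa_be^{N\rho^2}.$$
Since $\beta$ is independent of $\gamma$, Cauchy–Schwarz gives $|\mathbb E_j\psi|^2\le\nu^2\cdot p\cdot Np\theta_j^2e^{N\rho^2}$. ∎

**Proof of Lemma 4.5.** All sums run over $I$. We may assume $\rho>0$. Set $\alpha=(\rho\sqrt K)^{1/2}=o(1)$ and $\kappa=\alpha/\sqrt K$, so that $\rho=\alpha\kappa$. The truncation $\bar\psi=\psi\,\mathbf 1\{|\psi|\le\kappa\}$ is again a rule. Let $V=\sum\sigma_j^2\,\mathbb E_j\bar\psi^2$.

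Apply Lemma B.1(1) to $\sigma_j^2\bar\psi(\zeta_j)^2$, whose second moments sum to at most $\kappa^2V$. Apply Lemma B.1(2) to $s_j\bar\psi(\zeta_j)$, which is bounded by $\rho\kappa$ and has total variance at most $\rho^2V$. Taking $t=2K$, with probability at least $1-2e^{-2K}$ we have
$$\sum\sigma_j^2\bar\psi(\zeta_j)^2\ge V-2\alpha\sqrt V,\tag{4}$$
$$\sum s_j\bar\psi(\zeta_j)\le\sum\mu_j|\mathbb E_j\bar\psi|+2\alpha^2\sqrt V+3\alpha^3.\tag{5}$$

Let $\nu^2=\mathbb E_0\bar\psi^2$. The first bound of Lemma 4.4 gives $V\ge e^{-N\rho^2/2}\nu^2(S_2-m)$. The second then gives
$$\sum\mu_j|\mathbb E_j\bar\psi|\le e^{N\rho^2}(1-m/S_2)^{-1/2}\sqrt{NQ_AV}=(1+o(1))\sqrt{NQ_AV},\tag{6}$$
because $S_2\ge R$ and $m=o(R)$.

Now suppose that $\sum\sigma_j^2\psi(\zeta_j)^2\le1$. Then (4) forces $\sqrt V\le1+2\alpha$. Since $\mu_j\le\rho\sigma_j^2$, the coordinates removed by truncation contribute at most
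$$\sum\mu_j|\psi(\zeta_j)|\,\mathbf 1\{|\psi(\zeta_j)|>\kappa\}\le\frac\rho\kappa\sum\sigma_j^2\psi(\zeta_j)^2\le\alpha .$$
Adding this to (5) and using (6) proves the lemma. ∎

### C.2 Proof of Theorem 3.2

By Lemma 4.1, it suffices to bound $\Delta$. Note that $\sqrt{LN}=L\sqrt n$.

**Part 3.** Use Case G. For a span method, every $w$ in the row space satisfies $\beta_jw_j=\langle u,a_j\rangle$ for some $u\in\mathbb R^{m+N}$ and all $j$. By Lemma 4.3,
$$\Delta(W^{(T)})\le\sup\{\langle u,h\rangle:u^\top Hu\le1\}=\|H^{-1/2}h\|\le(1+o_P(1))D+o_P(1).$$
The bound does not depend on the method or on $T$.

**Part 1.** Use Case A. By (3), every $w$ in the row space satisfies $\beta_jw_j=\langle u,a_j\rangle$ for some $u$ and all $j\notin\mathcal C$. We bound the contribution of these coordinates as in part 3, and that of $\mathcal C$ by Cauchy–Schwarz:
$$\Delta(W^{(T)})\le\|H^{-1/2}h\|+\Big(\sum_{j\in\mathcal C}\beta_j\theta_j^2\Big)^{1/2}.$$
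The right side does not depend on the optimizer or the transcript. Lemma 4.3 bounds its first term. Sparsity gives
$$\mathbb E\sum_{j\in\mathcal C}\beta_j\theta_j^2\le N^2p^3\|\theta\|_2^2=o(1).\tag{7}$$

**Part 2.** Consider all triples consisting of

- a transcript from the given set,
- a set $J$ of at most $m$ coordinates, and
- a vector $\xi\in(d^{-3}\mathbb Z\cap[-1,1])^J$.

There are at most $e^B(d+1)^m(2d^3+1)^m\le e^K$ triples, where $K=B+6m\log d$. By assumption $\rho^2K=o(1)$.

Fix a triple. Take $c$ and $\varphi$ from Lemma 4.2, and put $\chi_j=\beta_j\sigma_jW^{(T)}_{\cdot j}$. Each $\chi_j$ is a function of $\zeta_j$. Let $\hat u$ be the minimum-norm least-squares solution of the equations $\langle\hat u,\chi_i\rangle=\xi_i$ for $i\in J$. It depends only on $(\zeta_i)_{i\in J}$. Conditionally on these variables,
$$\psi(\beta,\omega,\gamma)=\frac{\beta\,\langle\hat u,\ c\sigma_0\omega+\varphi(\gamma)\rangle}{1+1/d}$$
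is a fixed rule, and the other $\zeta_j$ keep their laws. Apply Lemma 4.5 with $I=J^c$. By a union bound, its conclusion holds for all triples with probability at least $1-2e^{-K}=1-o(1)$. We work on this event.

Take any transcript in the set. By definition,
$$\Delta(W^{(T)})=\sup\Big\{\sum_j\frac{s_j}{\sigma_j}\langle u,\chi_j\rangle:\ u\in\mathbb R^m,\ \sum_j\langle u,\chi_j\rangle^2\le1\Big\}.$$
Choose $J$ so that $(\chi_i)_{i\in J}$ has maximum volume among the bases of $\operatorname{span}\{\chi_j\}$ drawn from these vectors. Then $|J|\le\min(m,d)$. By Cramer's rule, every $\chi_j$ is a combination of this basis with coefficients in $[-1,1]$.

Let $u$ be feasible. For $i\in J$, round $\langle u,\chi_i\rangle\in[-1,1]$ to a nearest grid point $\xi_i$. The equations defining $\hat u$ are solvable for this triple, so
$$|\langle u-\hat u,\chi_j\rangle|\le|J|\,d^{-3}\le d^{-2}\qquad\text{for all }j.$$
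It follows that $\sum_j\langle\hat u,\chi_j\rangle^2\le(1+1/d)^2$, so the rule of this triple satisfies the hypothesis in Lemma 4.5. Splitting off $J$ and the rounding error gives
$$\sum_j\frac{s_j}{\sigma_j}\langle u,\chi_j\rangle\le\rho\sqrt m+\frac\rho d+\Big(1+\frac1d\Big)\sum_{j\notin J}s_j\psi(\zeta_j)\le(1+o(1))\sqrt{NQ_A}+o(1).\qquad∎$$

### C.3 Proof of Theorem 3.3

We use two observations. First, $\Pi_a>0$ and $\sum_a\Pi_a=L$. The negative gradient with respect to each row of $W_{V,\pm1}$ is therefore
$$\pm\sum_k\tau_ky_kx_k,\qquad\tau_k>0.\tag{8}$$
Here $\tau_k$ is the attention mass of token $k$ times the absolute loss derivative of its example, divided by $nm_v$. At the first step, $\tau_k\to1/(2nm_v)$ as $\sigma_0\to0$.

Second, let $w$ be determined by the training set. Given $w$ and the test masks, the values $y\langle w,x^{(l)}\rangle$ are independent Gaussians. Suppose that their means are $(1+o(1))D+o_P(1)$, their variances are $1+o_P(1)$, and $\Pi_l=1+o_P(1)$. Then
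$$y\sum_l\Pi_l\big(\langle w,x^{(l)}\rangle+o_P(1)\big)=LD+\sqrt L\,Z+o_P(1+D),\qquad Z\sim\mathcal N(0,1).\tag{9}$$
The probability that (9) is nonpositive is $\Phi(-\sqrt LD)+o(1)$. To see this, pass to subsequences along which $D$ converges in $[0,\infty]$. By Lemma 4.3, the vector $\bar w=N^{-1/2}\sum_ky_k\tilde x_k$ satisfies the assumptions on means and variances in both Cases A and G, since these equal $\langle\bar y,h\rangle$ and $\bar y^\top H\bar y$.

**Part 1.** By (8), whatever the queries and keys do,
$$v^{(T)}=v^{(0)}+2\eta T\Big(\sum_ky_kz_k+w_{\mathcal C}\Big),$$
where $w_{\mathcal C}$ is supported on $\mathcal C$ and $\|w_{\mathcal C}\|_\infty\le1$.

*Training loss.* The inner product of the bracket with $y_kx_k$ is at least
$$M_k=\sum_{j\notin\mathcal C}|x_{kj}|-\sum_{j\in\mathcal C}|x_{kj}|.$$
This sum of independent terms has mean at least $(1-2Np)\sqrt{2/\pi}\,p\|\sigma\|_1$ and variance at most $2p\|\sigma\|_1$. Since $N=o(p\|\sigma\|_1)$, Chebyshev's inequality and a union bound give $\min_kM_k\ge\frac34p\|\sigma\|_1$ with probability $1-o(1)$. Also,
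$$\sum_k\mathbb E\langle v^{(0)},x_k\rangle^2=O(N\sigma_0^2pS_2)=O(N/R)=o(1).$$
With probability $1-o(1)$, we therefore have $y_k\langle v^{(T)},x_k\rangle\ge\log(1/\epsilon)$ for all $k$. The training loss is then at most $\epsilon$.

*Attention at test time.* Each entry of $W_Q$ and $W_K$ moves by at most $\eta T$. A row $w$ of either matrix is independent of the test example, so
$$\mathbb E\langle w,x^{(l)}\rangle^2=O\big((\eta T)^2(pS_2+p^2\|\mu\|_1^2)\big)=O(1/R+\rho^2)=o(1/m).$$
By Cauchy–Schwarz, each test logit has expected absolute value $o(1)$. Hence $\Pi_l=1+o_P(1)$.

*Values at test time.* Divide $v^{(T)}$ by $2\eta T\sqrt{NqpS_2}$. Its main term becomes $\bar w$ of Case A. The contribution of $v^{(0)}$ to a test token has second moment $O(\sigma_0^2/(\eta^2T^2Nq))=o(1)$.

Let $\Gamma=\sum_{j\in\mathcal C}\beta_j\sigma_j^2$. Given the training run, the test label and the test mask, $\langle w_{\mathcal C},x^{(l)}\rangle$ has variance at most $\Gamma$ and squared mean at most $\Gamma\sum_{j\in\mathcal C}\beta_j\theta_j^2$. We have $\mathbb E\Gamma\le(Np)^2pS_2=o(NqpS_2)$. Together with (7), this shows that the normalized contribution of $w_{\mathcal C}$ is $o_P(1)$. Now (9) gives the test error.

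**Part 3.** Fix $d$ and let $\sigma_0\to0$. The query and key matrices and their gradients tend to zero, and $v^{(1)}\to\frac\eta{nm_v}\sum_ky_kx_k$. So $f(X)$ converges almost surely to a positive multiple of $\sum_l\langle\bar w,x^{(l)}\rangle$, with $\bar w$ from Case G. Fatou's lemma and (9) give the upper bound. Part 3 of Theorem 3.2 gives the matching lower bound.

**Part 2.** Fix $d$ and let $\eta\to0$ with $\sigma_0=\eta^2$. In the same way, $f(X)/(2\eta)$ converges almost surely to $\sum_l\langle w,x^{(l)}\rangle$, where $w=\operatorname{sgn}(\sum_ky_kx_k)$.

Let $M\sim\operatorname{Bin}(N,p)$ and $P=\mathbb P(M\ge1)\ge p$. The entries of $w$ are independent, with $\mathbb Ew_j^2=P$ and
$$\mathbb Ew_j=\mathbb E\big[2\Phi(\theta_j\sqrt M)-1\big]=(1-o(1))\sqrt{2/\pi}\;\theta_j\,\mathbb E\sqrt M.$$
The conditional variance $\sum_j\beta_j\sigma_j^2w_j^2$ has mean $pPS_2\ge R\to\infty$ and variance at most $pPS_2$. The conditional mean $\sum_j\beta_j\mu_jw_j$ has variance at most $\rho^2pPS_2$. So (9) applies to $w/\sqrt{pPS_2}$, with
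$$D^2=\frac2\pi\,Q_A\,\frac{(\mathbb E\sqrt M)^2}{pP}.$$
Hölder's inequality gives $(\mathbb EM)^3\le(\mathbb E\sqrt M)^2\,\mathbb EM^2$. Since $\mathbb EM^2\le Np(1+Np)$ and $P\le\min(1,Np)$, we obtain $(\mathbb E\sqrt M)^2/P\ge Np/2$. Hence $D^2\ge NQ_A/\pi$. ∎

### C.4 Proof of Corollary 3.4

In examples (a), (b) and (c), $\rho^2$ equals $d^{-1/10}$, $d^{-1/3}$ and $d^{-1/4}$, respectively. The corresponding orders of $R$ are $d^{1/5}$, $d^{2/3}$ and $d^{3/4}$. Condition 3.1 therefore holds in the stated ranges, as does the transcript condition in (b). In (a), $Np=o(1)$ and $N^2p^3\|\theta\|_2^2\le N^2d^{-1/5}=o(1)$, so the data are sparse.

In (a) and (b), $nQ_A\to0$ and $nQ_G\to\infty$. In (c) the two limits are exchanged. Theorems 3.2 and 3.3 give the claims. ∎

### C.5 Proof of Theorem 3.5

**Part 1.** Lemma 4.2 is deterministic, and we use it with all $\sigma_j=1$. By induction on $t$, it shows that the transcript and $F$ depend on $W^{(0)}$ only through $W^{(0)}x_1,\dots,W^{(0)}x_N$.

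Call the test example *fresh* if all its tokens are pairs and their $2L$ coordinates are distinct and occur in no training pair. This event is independent of the test label and of $W^{(0)}$. It fails with probability at most $\epsilon+2L(N+L)/d'\le2\epsilon$.

Let $y(e_i-e_j)$ be a token of a fresh example. Among the training tokens, only prototypes are nonzero at $i$ or $j$. So $\gamma_i=2\gamma_j$ and $\varphi(\gamma_i)=\varphi(\gamma_j)$. Consequently
$$W^{(T)}X=c\,W^{(0)}X,$$
that is, the learned part of the embedding annihilates the test input. If $\sigma_0=0$, the conditional error is $1/2$.

Suppose $\sigma_0>0$. Let $\tilde u$ be $u$ with the coordinates of all training pairs set to zero. Let $E$ be the span of $\tilde u$ and the basis vectors of those coordinates. It contains every training token. Condition on the training set, the independent randomness, the test coordinates, and the restriction of $W^{(0)}$ to $E$. This fixes $F$ and $c$.

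Each fresh vector $e_i-e_j$ has projection $\tilde u/\|\tilde u\|^2$ onto $E$. Put $\xi=W^{(0)}\tilde u/(\sigma_0\|\tilde u\|)$, which is standard normal before the conditioning. Given $y$, the rows of $W^{(0)}X/\sigma_0$ are independent, and row $r$ has law
$$\mathcal N\Big(\frac{y\,\xi_r}{\|\tilde u\|}\mathbf 1_L,\ \ 2I_L-\frac{\mathbf 1_L\mathbf 1_L^\top}{\|\tilde u\|^2}\Big).$$
Since $\|\tilde u\|^2\ge Lm/\epsilon^2\ge L$, this covariance dominates $I_L$. By Lemma B.2, the conditional error is at least
$$\Phi\Big(-\frac{\epsilon\|\xi\|}{\sqrt m}\Big)\ge\frac12-\frac{\epsilon\|\xi\|}{2\sqrt m}.$$
As $\mathbb E\|\xi\|\le\sqrt m$, the expected error is at least $(1-2\epsilon)(1-\epsilon)/2\ge1/2-2\epsilon$.

**Part 2.** Let $\mathcal Z$ be the finite set consisting of $u$ and all vectors $e_i-e_j$ with $i\in I_1$ and $j\in I_2$. Any two elements of $\mathcal Z$ have nonnegative inner product, and $\langle u,z\rangle\ge1$ for all $z\in\mathcal Z$.

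With probability at least $1-(1-\epsilon/L)^{nL}\ge1-e^{-\epsilon n}$, some training token is a prototype. On this event, (8) shows that the limit of $\langle v^{(1)},z\rangle$ as $\sigma_0\to0$ is at least $\eta_0/(nm_v)$ for every $z\in\mathcal Z$. Outside a further event of probability $o(1)$, all these inner products are therefore positive after the first step. By (8), no later step decreases any of them.

Every test token is $yz$ for some $z\in\mathcal Z$, and every attention mass is positive. Hence $yf(X)>0$ for all test inputs and all $t\ge1$. ∎

## D Discussion on the Assumptions

### D.1 The limit on training for dense data

Let $p=1$ and $N\ge2$. Almost surely, no two of the vectors $\gamma_j$ are parallel. For each $j$, choose $\delta\in\mathbb R^N$ orthogonal to $\gamma_j$ and to no other $\gamma_i$. For small $\iota>0$, the two vectors $(\operatorname{sgn}\langle\delta\pm\iota\gamma_j,\gamma_i\rangle)_{i\le d}$ differ by exactly $2e_j$.

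Two SignGD steps with suitably chosen backpropagated vectors can therefore change a single weight. Starting from zero, $2k$ steps can write any $k$-sparse row. In example (b), this gives $\Delta^2=k\rho^2$. So a bound that is uniform over all transcripts must fail once $T\gg\rho^{-2}$.

### D.2 The stability constant

A positive stability constant cannot be allowed unconditionally. An architecture can make its gradients much smaller than the constant, and Adam with a rescaled step size then approaches GD with momentum.

A small constant acts as a perturbation. Let $\widetilde W$ be the embedding trained with the constant. Let $W$ be obtained by replaying the same transcript without it, so that Theorem 3.2 applies to $W$. Write $\|w\|_\beta^2=\sum_j\beta_j\sigma_j^2w_j^2$. Suppose that $\|u^\top(\widetilde W-W)\|_\beta\le\iota\|u^\top W\|_\beta$ for all $u$, with $\iota<1$. Cauchy–Schwarz gives
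$$\Delta(\widetilde W)\le\frac{\Delta(W)+\iota\|\theta\|_2}{1-\iota}.$$
The lower bounds therefore persist whenever this hypothesis holds with probability $1-o(1)$ for some $\iota$ with $\iota(1+\|\theta\|_2)=o(1)$. No stability of the training dynamics is needed, because the two matrices share a transcript.
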